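# MEAN VALUE INCLUSIONS FOR CORRESPONDENCES AND THE GEOMETRY OF ORDERED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\ne Y$ be a nonempty closed convex subset of a Banach space $Y$. We consider Hausdorff upper semicontinuous multimappings with closed bounded values from Asplund spaces into $Y$. For this class, a bound on Fréchet coderivatives by the support function of $C$ implies a mean value inclusion if and only if $Y$ is Asplund and $C$ has a property we call chain compactness. This answers a question of Penot on order-preserving multimappings: for the same class, his criterion with Fréchet coderivatives is valid in a Banach lattice exactly when the lattice is reflexive.

*Key words and phrases.* Asplund space, Banach lattice, coderivative, isotone multimapping, multidirectional mean value inequality, variational principle.

## 1. Introduction

If a differentiable mapping $F$ satisfies $F'(x)(b-a)\in C$ along a segment $[a,b]$, with $C$ closed and convex, then $F(b)-F(a)\in C$. When $C$ is a ball this is a Lipschitz estimate, and when $C$ is a cone it is a test of monotonicity. For nonsmooth real functions both uses are well understood ([9], [24]).

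For a multimapping $F:X\rightrightarrows Y$, with $u:=b-a$, the hypothesis has a natural expression in terms of coderivatives:

$$\langle x^*,u\rangle\le h_C(y^*):=\sup_{c\in C}\langle y^*,c\rangle\quad\text{whenever } x^*\in D^*F(x,y)(y^*). \tag{1.1}$$

The expected conclusion is the *mean value inclusion*

$$F(a)\subset \operatorname{cl}\,(F(b)-C). \tag{1.2}$$

Penot [22] obtained Lipschitz estimates for multimappings, which correspond to the case of a ball. For spaces preordered by closed convex cones $X_+$ and $Y_+$, with polars $X_+^o$ and $Y_+^o$, he considered the condition

$$D^*F(x,y)(Y_+^o)\subset X_+^o, \tag{1.3}$$

which is (1.1) for $C=Y_+$ and all $u\in X_+$. Under a scalarization assumption, he showed that it makes a continuous single-valued mapping order-preserving, and he asked for an extension to multimappings ([22], Section 4.C). He also asked how his estimates relate to multidirectional inequalities (Section 4.B) and to the support function method of Sach [23] (Section 4.D). Related later work gives coderivative criteria for generalized derivatives in finite dimensions [21], for directional regularity [12], and for monotonicity of continuous operators [6].

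The difficulty with an unbounded $C$ is that (1.1) says nothing when $h_C(y^*)=+\infty$. For the positive cone of $L_2$, it concerns only a nowhere dense set of functionals. Fuzzy calculus produces functionals close to that set, and the hypothesis does not apply to them. Linear scalarization does not help either, because it sees only the closed convex hulls of the values.

The same obstacle appears in the multidirectional inequality of Clarke and Ledyaev [8] (see also [1], [16]). For unbounded sets its usual form contains an error term $\varepsilon\|\cdot\|$ ([25]; [5], Section 3.6), so the subgradient obtained need not be bounded below on the set.

We determine exactly when this obstacle can be overcome. For Hausdorff upper semicontinuous multimappings with closed bounded values, and for $C\ne Y$, Theorem 4.2 gives the following answers.

- With Fréchet coderivatives and Asplund source spaces, (1.1) implies (1.2) if and only if $Y$ is Asplund and $C$ is chain compact (Definition 2.1).
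- With Clarke coderivatives, or with Hadamard coderivatives in separable spaces, it does so if and only if $C$ is chain compact.

For the positive cone of a Banach lattice, these two conditions mean respectively that $Y$ is reflexive and that $Y$ is a KB-space. Thus the Fréchet form of Penot's criterion extends to multimappings in $L_p$ for $1<p<\infty$. It fails in $L_1[0,1]$, in $c_0$, and even in the Hilbert space $H^1(0,1)$ with its pointwise order.

Section 2 introduces chain compactness. Section 3 proves a minimization principle whose subgradient lies exactly in a prescribed cone. For functions that are bounded below and have bounded sublevel sets, it removes the error term from the multidirectional inequality precisely for chain compact sets. Section 4 contains the main results, and Section 5 some complements.

## 2. Normals and chain compact sets

All spaces are real Banach spaces, and products carry the sum norm. We write $B_Z$ for the closed unit ball of $Z$, and $d_S$ and $\iota_S$ for the distance function and the indicator of a set $S$. The barrier cone of $C$ is $b(C):=\{y^*:h_C(y^*)<\infty\}$. For a cone $K$ we set $K^+:=-K^o$.

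Throughout, $\partial$ is one of three subdifferentials. We say that a space $Z$ is *adapted* to $\partial$ in the following cases:

- **(F)** $\partial$ is the Fréchet subdifferential and $Z$ is Asplund, that is, its separable subspaces have separable duals;
- **(H)** $\partial$ is the Hadamard (contingent) subdifferential and $Z$ is separable;
- **(C)** $\partial$ is the Clarke–Rockafellar subdifferential and $Z$ is arbitrary.

The normal cone is $N(S,z):=\partial\iota_S(z)$. In case (F), $p\in N(S,z)$ means that $\langle p,w-z\rangle\le o(\|w-z\|)$ for $w\in S$. In cases (H) and (C), $N(S,z)$ is the polar of the contingent cone and of the Clarke tangent cone respectively. The three normal cones increase in this order.

In each case, $p\in\partial f(z)$ if and only if $(p,-1)\in N(\operatorname{epi}f,(z,f(z)))$. Hence $\partial f(z)$ depends only on the epigraph near $(z,f(z))$. Adding a continuous linear form to $f$ translates $\partial f$ by that form, and the function $(z,t)\mapsto f(z)$ has subdifferential $\partial f(z)\times\{0\}$. The coderivative is given by

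$$D^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N(\operatorname{gph}F,(x,y))\}.$$

**Definition 2.1.** Let $C\subset Y$ be nonempty, closed and convex. A *$C$-chain* is a bounded sequence $(y_n)$ such that $y_{n+1}-y_n\in t_nC$ for some $t_n>0$ with $\sum t_n<\infty$. The set $C$ is *chain compact* if every $C$-chain has a norm convergent subsequence.

By convexity, a subsequence of a $C$-chain is a $C$-chain. Chain compactness is invariant under translations and positive dilations of $C$, and it passes from $C$ to $\{u\}\times C$.

**Example.** Bounded closed convex sets are chain compact. So are all closed convex subsets of a finite dimensional space.

**Example.** A cone $K$ is chain compact when every bounded $K$-increasing sequence has a convergent subsequence. If $K\cap(-K)=\{0\}$, an increasing sequence has at most one cluster point. The condition then says that bounded increasing sequences converge, which is Krasnosel'skii's *full regularity* [17]. For a Banach lattice it is the definition of a KB-space.

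**Example.** Suppose $q\in\operatorname{int}b(C)$. The lower semicontinuous (l.s.c.) convex function $h_C$ is bounded near $q$, so there are $\alpha>0$ and $\beta\in\mathbb R$ with

$$\langle q,c\rangle+\alpha\|c\|\le\beta\qquad(c\in C). \tag{2.1}$$

Summing this along a chain gives $\sum\|y_{n+1}-y_n\|<\infty$. Thus $C$ is chain compact.

**Lemma 2.1.** *Let $C$ be chain compact.*

(a) *If $(y_n)$ is bounded, $t_n>0$, $\sum t_n<\infty$ and $\sum d(y_{n+1}-y_n,t_nC)<\infty$, then $(y_n)$ has a convergent subsequence.*

(b) *The cone $\operatorname{cl}\{t(c,1):t>0,\ c\in C\}\subset Y\times\mathbb R$ is chain compact.*

(c) *Suppose $0\in C$, and let $W:=\{p\in B_{Y^*}:h_C(p)\le1\}$. There are $\kappa>0$ and a closed subspace $Y_1$ of finite codimension such that $B_{Y_0^*}\subset\kappa(W-W)|_{Y_0}$ for every closed subspace $Y_0$ of $Y_1$.*

*Proof.* (a) Write $y_{n+1}-y_n=t_nc_n+e_n$ with $c_n\in C$ and $\sum\|e_n\|<\infty$. Then $y_n-\sum_{k<n}e_k$ is a $C$-chain.

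(b) Let $(y_n,\tau_n)$ be bounded and increasing for this cone. Its $n$-th increment lies within $2^{-n}$ of some $t_n(c_n,1)$. Since $(\tau_n)$ is bounded, $\sum t_n<\infty$, and (a) applies.

(c) Put $|y|_W:=\max_{p\in W}|\langle p,y\rangle|$. The set $W$ is the polar of $C\cup B_Y$. By the bipolar theorem, $|y|_W\le t$ implies $d(y,tC)\le t$ for $t>0$.

Suppose that no inequality $\|y\|\le\kappa|y|_W$ holds on a closed subspace of finite codimension. Choose successively unit vectors $e_n$ with $|e_n|_W<2^{-n}$, each annihilated by fixed norming functionals of its predecessors. Then $\|e_n-e_m\|\ge1$ for $n\ne m$, which contradicts (a) with $t_n=2^{1-n}$.

So such an inequality holds on some $Y_1$. The set $\kappa(W-W)|_{Y_0}$ is convex and weak\* compact, and its support function dominates the norm of $Y_0$. It therefore contains $B_{Y_0^*}$. □

The next test extends a classical fact about cones (compare [19]).

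**Proposition 2.1.** *If $C$ is chain compact, the linear span of $b(C)$ has finite codimension in $Y^*$. The converse holds if $Y$ contains no isomorphic copy of $c_0$.*

*Proof.* The first assertion follows from Lemma 2.1(c) after a translation.

For the converse, let $p_1,\dots,p_m$ and $b(C)$ together span $Y^*$, and let $(y_n)$ be a chain. After passing to a subsequence, its increments $d_n$ satisfy $\sum_n|\langle p_i,d_n\rangle|<\infty$ for each $i$. For $p\in b(C)$ we have $\langle p,d_n\rangle\le t_nh_C(p)$, and the partial sums of $\sum\langle p,d_n\rangle$ are bounded. So this series also converges absolutely. Hence $\sum|\langle p,d_n\rangle|<\infty$ for all $p\in Y^*$, and $\sum d_n$ converges by the Bessaga–Pełczyński theorem [3]. □

When chain compactness fails, a bounded smooth curve can escape. Curves of this kind also underlie the counterexamples to Rolle's theorem in [2].

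**Lemma 2.2.** *Suppose $C$ is not chain compact. Then there are a $C^1$ curve $\gamma:[0,\infty)\to Y$, which is a homeomorphism onto a closed bounded set, and a continuous function $\lambda>0$ such that*

$$\gamma'(s)\in\lambda(s)C\quad(s\ge0),\qquad\int_0^\infty\lambda<1.$$

*Proof.* Take a chain $(y_n)_{n\ge0}$ with no convergent subsequence. It is bounded but not totally bounded. So there is $\delta>0$ such that every finite dimensional subspace is at distance at least $\delta$ from infinitely many terms. Passing to a subsequence, we may assume that $\sum t_n<1$ and

$$d(y_n,E_n)\ge\delta,\qquad E_n:=\operatorname{span}\{y_i:i<n\}. \tag{2.2}$$

Let $P$ and $\lambda$ be the piecewise affine functions with $P(n)=y_n$ and $\lambda(n)=t_n$, and put $\gamma(s):=\int_s^{s+1}P$. Then $\gamma'(s)=P(s+1)-P(s)\in\lambda(s)C$ and $\int\lambda<1$.

For $s\in[n,n+1]$, the point $\gamma(s)$ is a convex combination of $y_n,y_{n+1},y_{n+2}$, and the corresponding mean of the indices is $s+1/2$. The $y_n$ are linearly independent, so $\gamma$ is injective.

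Suppose that $\gamma(s_j)$ converges for some $s_j\to\infty$, and let $n_j:=\lfloor s_j\rfloor$. The limit lies in $\operatorname{cl}\bigcup E_n$, so $d(\gamma(s_j),E_{n_j})\to0$. By (2.2) and boundedness, the coefficient of $y_{n_j+2}$ tends to $0$, then that of $y_{n_j+1}$, and then that of $y_{n_j}$. This is impossible, since they sum to $1$. Thus $\gamma$ is proper, and the lemma follows. □

## 3. Minimization and mean value inequalities with exact signs

The following principle replaces the amiability condition of [22]. Its point is that $z^*$ belongs to $K^+$ exactly.

**Theorem 3.1.** *Let $Z$ be adapted to $\partial$ and let $K\subset Z$ be a chain compact closed convex cone. Let $f:Z\to\mathbb R\cup\{+\infty\}$ be l.s.c. and bounded below, with nonempty bounded domain. For all $M\ge0$ and $\varepsilon>0$ there are $z\in\operatorname{dom}f$ and $z^*\in\partial f(z)$ such that*

$$z^*\in K^+,\qquad\|z^*\|\le M+\varepsilon,\qquad f(z)+Md_K(z)<\inf(f+Md_K)+\varepsilon.$$

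We need two lemmas. The first uses the iteration of Borwein and Preiss [4]. Unlike the gauges of [18], ours may vanish on a whole cone, so the sets of approximate minimizers need not shrink to a point. Asymmetric versions of Ekeland's principle are studied in [10].

**Lemma 3.1.** *Let $K$ be as above and let $V$ be a closed subspace of $Z$. Let $\rho:V\to[0,\infty)$ be Lipschitzian, with $\rho(0)=0$, and suppose $\rho(v_n)\to0$ implies $d_K(v_n)\to0$. Let $g$ be l.s.c. and bounded below on $V$, with nonempty bounded domain, and let $\varepsilon>0$. Then there are $z,z_1,z_2,\ldots\in\operatorname{dom}g$ such that $g(z)<\inf g+\varepsilon/2$ and $z$ minimizes*

$$g_\infty:=g+\varepsilon\sum_{n\ge1}2^{-n}\rho(\cdot-z_n).$$

*Proof.* Choose $\delta_n\in(0,1)$ such that $\rho(v)<\delta_n$ implies $d_K(v)<2^{-n}$. Starting from $g_0:=g$, choose $z_n$ with

$$m_n:=g_{n-1}(z_n)<\inf g_{n-1}+\varepsilon2^{-n}\delta_n,$$

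and, if $n\ge2$, with $g_{n-1}(z_n)\le g_{n-1}(z_{n-1})$. Then set $g_n:=g_{n-1}+\varepsilon2^{-n}\rho(\cdot-z_n)$. We have

$$m_{n+1}=g_n(z_{n+1})\le g_n(z_n)=m_n<g_{n-1}(z_{n+1})+\varepsilon2^{-n}\delta_n.$$

So $(m_n)$ decreases to a real number $m$, and $\rho(z_{n+1}-z_n)<\delta_n$. By Lemma 2.1(a), $(z_n)$ has a cluster point $z$.

For $k\le n$ we have $g_k(z_n)\le m_n$. Lower semicontinuity gives $g_k(z)\le m$ for all $k$, so $g_\infty(z)\le m$. On the other hand, $g_\infty\ge g_{n-1}\ge m_n-\varepsilon2^{-n}$ for all $n$, so $g_\infty\ge m$. Finally, $g(z)\le m_1<\inf g+\varepsilon/2$. □

The second lemma adapts the separable reduction of Fabian and Zhivkov [15] (see also [13]) so that it preserves a convex constraint on the normal. In it, $N$ is the Fréchet normal cone, computed in $E$.

**Lemma 3.2.** *Let $S$ be a nonempty subset of a Banach space $E$, and let $\Lambda\subset E^*$ be nonempty, convex and weak\* compact. Every countable subset of $E$ lies in a separable closed subspace $V$ such that, for all $z\in S\cap V$,*

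$$N(S\cap V,z)\cap\Lambda\ne\emptyset\ \Longrightarrow\ N(S,z)\cap\Lambda\ne\emptyset.$$

*Proof.* Consider the countably many finite lists $\tau=(\lambda_i,r_i,k_i)_{i\le m}$, with $\lambda_i\ge0$ and $r_i>0$ rational and $k_i$ a positive integer. For $z\in E$ and $w\in S^m$, let $\Phi_\tau(z,w)$ be the least of the $m+1$ numbers

$$r_i-\|w_i-z\|\quad(i\le m),\qquad\min_{p\in\Lambda}\sum_i\lambda_i\Big(\langle p,w_i-z\rangle-\frac{\|w_i-z\|}{k_i}\Big).$$

For fixed $\tau$, these functions of $z$ are bounded above by $r_1$ and have a common Lipschitz constant.

Starting from the span of the given countable set, construct increasing separable subspaces $V_n$ as follows. For every $\tau$ and every $z$ in a countable dense subset of $V_n$, include in $V_{n+1}$ the coordinates of a maximizing sequence for $\Phi_\tau(z,\cdot)$. Let $V:=\operatorname{cl}\bigcup V_n$. The common Lipschitz constant gives

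$$\sup_{w\in S^m}\Phi_\tau(z,w)=\sup_{w\in(S\cap V)^m}\Phi_\tau(z,w)\qquad(z\in V). \tag{3.1}$$

Let $p_0\in N(S\cap V,z)\cap\Lambda$. For each $k$ choose a rational $r(k)>0$ such that $\langle p_0,w-z\rangle\le\|w-z\|/k$ whenever $w\in S\cap V$ and $\|w-z\|<r(k)$. For lists with $r_i=r(k_i)$, the right side of (3.1) is nonpositive, and hence so is the left side.

Now take finitely many pairs $(w_i,k_i)$ with $w_i\in S$ and $\|w_i-z\|<r(k_i)$. Consider the compact convex set

$$\big\{\big(\langle p,w_i-z\rangle-\|w_i-z\|/k_i\big)_{i\le m}:p\in\Lambda\big\}\subset\mathbb R^m.$$

Every linear form with nonnegative rational coefficients has a nonpositive minimum on it. By continuity, the same is true for nonnegative real coefficients. By separation, the set meets $-\mathbb R_+^m$.

Weak\* compactness now gives a single $p\in\Lambda$ such that $\langle p,w-z\rangle\le\|w-z\|/k$ for all $k$ and all $w\in S$ with $\|w-z\|<r(k)$. Thus $p\in N(S,z)$. □

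PROOF OF THEOREM 3.1. Let $W:=K^+\cap B_{Z^*}$, so that $d_K(v)=\max_{p\in W}\langle-p,v\rangle$.

*Choice of $V$.* In cases (H) and (C), take $V=Z$. In case (F), apply Lemma 3.2 with $E=Z\times\mathbb R$, $S=\operatorname{epi}f$ and $\Lambda=(M+\varepsilon)W\times\{-1\}$. Require the subspace to contain $(0,1)$ and the points $(w_n,0)$, where $(w_n)$ is a minimizing sequence for $f+Md_K$. It then has the form $V\times\mathbb R$. In all three cases, $f+Md_K$ has the same infimum on $V$ as on $Z$.

*Choice of $\rho$.* In case (C), take $\rho=d_K$. In the other cases, $V^*$ has an equivalent dual norm $|\cdot|\le\|\cdot\|$ which is strictly convex. In case (F), where $V^*$ is separable, we take it locally uniformly convex ([11], Chapter II). Fix $\mu>0$ with $M\mu<\varepsilon/2$, and put

$$\rho(v):=\max_{p\in W|_V}\big(\langle-p,v\rangle-\mu|p|^2\big).$$

Since $sW\subset W$ for $s\in[0,1]$, we have

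$$\max_{0\le s\le1}\big(s\,d_K(v)-\mu s^2\big)\le\rho(v)\le d_K(v).$$

So $\rho$ satisfies the assumptions of Lemma 3.1, and $\rho\ge d_K-\mu$.

The subgradients of $\rho$ at $v$ are the negatives of the maximizers. By strict convexity there is only one maximizer $p$. Hence $\rho$ is Gâteaux differentiable and, being Lipschitzian, Hadamard differentiable. If $v_n\to v$, the corresponding maximizers $p_n$ form a maximizing sequence for $v$. Comparison with the admissible point $(p+p_n)/2$ gives

$$\tfrac12|p|^2+\tfrac12|p_n|^2-\big|\tfrac12(p+p_n)\big|^2\to0.$$

In case (F) this forces $p_n\to p$, so $\rho$ is Fréchet differentiable.

*Conclusion.* Apply Lemma 3.1 to $g:=f|_V+M\rho$. It gives a point $z$ minimizing $f|_V+\psi$, where

$$\psi:=M\rho+\varepsilon\sum_{n\ge1}2^{-n}\rho(\cdot-z_n).$$

Moreover,

$$f(z)+Md_K(z)\le g(z)+\varepsilon/2<\inf(f+Md_K)+\varepsilon.$$

The function $\psi$ is convex and Lipschitzian. There is $q\in\partial\psi(z)$ with $-q\in\partial(f|_V)(z)$. In case (C) this follows from the sum rule ([7], Section 2.9). In cases (F) and (H) it holds because $\psi$ is differentiable in the relevant sense, the Lipschitz constants of its terms being summable.

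In every case $\rho(w+v)-\rho(w)\le d_K(v)$, so $q\le(M+\varepsilon)d_K$ on $V$. By the Hahn–Banach theorem, $-q$ extends to an element of $(M+\varepsilon)W$. This settles cases (H) and (C). In case (F), Lemma 3.2 then gives an element of $(M+\varepsilon)W\cap\partial f(z)$. □

We can now remove the error term from the multidirectional inequality.

**Theorem 3.2.** *Let $Z$ be adapted to $\partial$ and let $D\subset Z$ be nonempty, closed and convex. The following statement holds if and only if $D$ is chain compact.*

*Let $f:Z\to\mathbb R\cup\{+\infty\}$ be l.s.c. and finite at $a$, and put $\Delta:=a+[0,1]D$. Suppose that, for some $\delta>0$, the restriction of $f$ to $\{d_\Delta\le\delta\}$ is bounded below and has bounded sublevel sets. Let $r\in\mathbb R$ satisfy*

$$r<\lim_{\eta\downarrow0}\ \inf_{a+D+\eta B_Z}f-f(a).$$

*Then for every $\varepsilon>0$ there are $z$ and $z^*\in\partial f(z)$ such that*

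$$d_\Delta(z)<\varepsilon,\qquad f(z)<f(a)+|r|+\varepsilon,\qquad\inf_{c\in D}\langle z^*,c\rangle>r.$$

*Proof.* Suppose $D$ is chain compact. We may assume that $a=0$ and $f(0)=0$. Choose $r'\in(r,r+\varepsilon/2)$ and $0<\eta<\min(\delta,\varepsilon/2,1)$ such that

$$f(z)>r'+\eta\quad\text{whenever }d_D(z)\le\eta. \tag{3.2}$$

Set

$$\tilde f(z,t):=f(z)-r't,\qquad Q:=\{(z,t):d_\Delta(z)\le\delta,\ |t|\le1,\ \tilde f(z,t)\le1\}.$$

The set $Q$ is closed and contains $(0,0)$. There are $R,m\ge0$ with $\|z\|\le R$ and $\tilde f\ge-m$ on $Q$. Choose $\theta>0$ with $(2R+2)\theta<\eta$; in particular $\theta<1/2$.

The cone $K:=\operatorname{cl}\{s(c,1):s>0,\ c\in D\}$ is chain compact by Lemma 2.1(b). Apply Theorem 3.1 to $\tilde f+\iota_Q$ with $M=(m+1)/\theta$. We obtain $(z,t)\in Q$ and $(z^*,t^*)\in\partial(\tilde f+\iota_Q)(z,t)\cap K^+$ with

$$\tilde f(z,t)+Md_K(z,t)<\eta.$$

It follows that $\tilde f(z,t)<\eta$ and that $\|z-sc\|+|t-s|<\theta$ for some $s>0$ and $c\in D$.

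We check that the constraints defining $Q$ are inactive. We have $t>-\theta$ and $s<1+\theta$. If $s\le1$, then $d_\Delta(z)<\theta$. If $|s-1|<\theta$, then $\|c\|\le2R+1$, and so $\|z-c\|\le(2R+2)\theta<\eta$. In either case $d_\Delta(z)<\eta$. If $t=1$, the second case applies, and (3.2) gives $\tilde f(z,t)>\eta$, a contradiction. So $|t|<1$.

The epigraphs of $\tilde f$ and $\tilde f+\iota_Q$ therefore coincide near $(z,t,\tilde f(z,t))$. Hence $z^*\in\partial f(z)$ and $t^*=-r'$. Membership in $K^+$ says that $\langle z^*,\cdot\rangle\ge r'$ on $D$. Finally, $f(z)<|r'|+\eta<|r|+\varepsilon$.

Conversely, suppose $D$ is not chain compact, and take $\gamma,\lambda$ from Lemma 2.2. Define $f(\gamma(s)):=-\int_0^s\lambda$, with $f:=+\infty$ off the curve. The assumptions hold with $a=\gamma(0)$ and $r=-1$. Since $\gamma$ is a $C^1$ homeomorphism onto its image, $(\gamma'(s),-\lambda(s))$ is Clarke tangent to $\operatorname{epi}f$ at $(\gamma(s),f(\gamma(s)))$. So every $z^*\in\partial f(\gamma(s))$ satisfies $\langle z^*,\gamma'(s)/\lambda(s)\rangle\le-1$, and the conclusion fails. □

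## 4. Mean value inclusions for multimappings

We call $F$ *upper semicontinuous* (u.s.c.) at $b$ if, for every $\varepsilon>0$, $F(x)\subset F(b)+\varepsilon B_Y$ for all $x$ near $b$. A u.s.c. multimapping with closed bounded values has a closed graph and is locally bounded. Lipschitz continuity refers to the Pompeiu–Hausdorff distance.

**Theorem 4.1.** *Let $X$ and $Y$ be adapted to $\partial$, and let $C\subset Y$ be chain compact. Let $U\subset X$ be an open set containing $[a,b]$, and put $u=b-a$. Let $F:U\rightrightarrows Y$ be locally bounded, with graph closed in $U\times Y$. Suppose (1.1) holds at every point of the graph. Then for all $y_0\in F(a)$ and $\varepsilon>0$ there is $(x,y)\in\operatorname{gph}F$ with*

$$\|x-b\|<\varepsilon,\qquad d_C(y-y_0)<\varepsilon.$$

*In particular, (1.2) holds if $F$ is u.s.c. at $b$. For any fixed $q\in b(C)$, it suffices to assume (1.1) for $y^*\in q+b(C)$.*

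Say that $(Y,C)$ has the *mean value property for $\partial$* if (1.1) implies (1.2) for every space $X$ adapted to $\partial$, all $a,b\in X$, and every u.s.c. multimapping into $Y$ with closed bounded values on an open neighborhood of $[a,b]$.

**Theorem 4.2.** *Let $C\ne Y$ be a nonempty closed convex subset of a Banach space $Y$.*

(a) *$(Y,C)$ has the mean value property for the Fréchet subdifferential if and only if $Y$ is Asplund and $C$ is chain compact.*

(b) *It has this property for the Clarke–Rockafellar subdifferential if and only if $C$ is chain compact. When $Y$ is separable, the same is true for the Hadamard subdifferential.*

*In each of these cases, a failure of the property is witnessed by a Lipschitzian multimapping on $\mathbb R$ with nonempty closed bounded values, with $a=0$ and $b=1$.*

Let us specialize to order. In [22], $F$ is called homotone if every point of $F(x)$ lies below every point of $F(x')$ whenever $x\le x'$. For a pointed cone, taking $x=x'$ shows that such an $F$ is at most single-valued. Since constant multimappings satisfy (1.3), a set-valued extension must use a weaker notion. We call $F$ *isotone* if

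$$x\le x'\ \Longrightarrow\ F(x)\subset\operatorname{cl}\,(F(x')-Y_+).$$

For single-valued mappings this is the usual notion.

We say that *Penot's criterion is valid in $Y$* if (1.3) implies isotonicity for every u.s.c. multimapping into $Y$ with closed bounded values, defined on an open convex subset of an adapted preordered space.

**Corollary 4.1.** *Let $Y$ be preordered by a closed convex cone $Y_+\ne Y$. Penot's criterion with Fréchet coderivatives is valid in $Y$ if and only if $Y$ is Asplund and every bounded increasing sequence in $Y$ has a convergent subsequence. In particular:*

(a) *in a Banach lattice it is valid if and only if the lattice is reflexive;*

(b) *in a reflexive space with a pointed cone it is valid if and only if the cone is normal.*

*With Clarke coderivatives, it is valid in a Banach lattice if and only if the lattice is a KB-space.*

*Proof.* Apply Theorem 4.2 with $C=Y_+$, ordering $\mathbb R$ by $\mathbb R_+$ in the counterexamples.

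A Banach lattice is a KB-space if and only if it contains no copy of $c_0$. It is reflexive if and only if it contains neither $c_0$ nor $\ell_1$ ([20], Section 2.4). Reflexive spaces are Asplund, and Asplund spaces contain no copy of $\ell_1$. This proves (a).

A fully regular cone is normal [17]. The polar of a normal cone spans $Y^*$ by Krein's theorem, so Proposition 2.1 gives the converse in reflexive spaces. This proves (b). □

PROOF OF THEOREM 4.1. By compactness of the segment, there is $\delta>0$ such that $T:=[a,b]+\delta B_X$ lies in $U$ and $F(T)$ is bounded. The set $G:=\operatorname{gph}F\cap(T\times Y)$ is closed and bounded. The set $D:=\{u\}\times C$ is chain compact.

Suppose the conclusion fails for $y_0$. Then $G$ is at positive distance from $(a,y_0)+D$. Fix $q\in b(C)$, and apply Theorem 3.2 at the point $(a,y_0)$ to

$$f(x,y):=\iota_G(x,y)+\langle q,y\rangle.$$

The limit in that theorem is $+\infty$, so we may take $r=h_C(q)$. We obtain $(x,y)\in G$ with $x\in\operatorname{int}T$, and $(x^*,-y^*)\in N(G,(x,y))$, such that

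$$\langle x^*,u\rangle-h_C(y^*-q)>h_C(q).$$

Then $x^*\in D^*F(x,y)(y^*)$ and $y^*\in q+b(C)$. By subadditivity of $h_C$ we get $\langle x^*,u\rangle>h_C(y^*)$, contrary to (1.1). □

PROOF OF THEOREM 4.2. Sufficiency follows from Theorem 4.1. Necessity requires two constructions.

*First construction: $C$ is not chain compact.* Choose $e\notin C$, and $p\in Y^*$ with $p\ge1$ on $C-e$. Let $\gamma,\lambda$ be given by Lemma 2.2 for the set $C-e$. Let $S$ be the image of $\gamma$, and set

$$F(x):=S+xe\qquad(x\in\mathbb R).$$

This multimapping is Lipschitzian, with closed bounded values.

At the point $(x,\gamma(s)+xe)$, the vectors $(1,e)$ and $(0,\gamma'(s))$ are Clarke tangent to the graph. Hence so is $(1,c)$, where $c:=e+\gamma'(s)/\lambda(s)\in C$. Every Clarke normal $(x^*,-y^*)$ therefore satisfies $x^*\le\langle y^*,c\rangle\le h_C(y^*)$. So (1.1) holds for all three coderivatives.

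However, $p\le\sup_Sp-1$ on $F(1)-C=S-(C-e)$. The closure of this set cannot contain $F(0)=S$.

*Second construction: $C$ is chain compact and $Y$ is not Asplund.* As in [14], roughness is used to suppress Fréchet normals. Here the rough function must also be compatible with $C$ and with bounded values.

Replacing $C$ by $C-c_0$ and $F(x)$ by $F(x)-xc_0$ affects neither (1.1) nor (1.2). So we may assume $0\in C$. Take $W$ and $Y_1$ from Lemma 2.1(c). The space $Y_1$ is not Asplund, so it has a separable closed subspace $Y_0$ with nonseparable dual. By that lemma, $W|_{Y_0}$ is not norm separable. It therefore contains an uncountable set $A$ of nonzero functionals whose mutual distances exceed some $\delta\in(0,1)$.

We shrink $A$ twice. First, using a countable dense subset of $Y_0$, we may assume that there is $e\in Y_0$ with

$$|\langle p,e\rangle-1|<\delta/8\qquad(p\in A).$$

Second, $B_{Y_0^*}$ is weak\* second countable. After removing countably many points, we may assume that $A$ has no weak\* isolated point.

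Extend each $p\in A$ to an element of $W$, and put $g(y):=\sup_{p\in A}\langle p,y\rangle$ for $y\in Y$. This function is sublinear and $1$-Lipschitzian, and $g\le1$ on $C$. Let $L:=8(1+2\|e\|)/\delta$. We claim that for all $y\in Y_0$ and $t>0$ there is $k\in Y_0$ with

$$\|k\|\le Lt,\qquad g(y+k)\ge g(y)+t,\qquad g(y-k)\ge g(y)+t. \tag{4.1}$$

Indeed, there are distinct $p,q\in A$ whose values at $y$ both exceed $g(y)-t$. Choose $v\in B_{Y_0}$ with $\langle p-q,v\rangle>\delta$, and set

$$h:=v-\frac{\langle p+q,v\rangle}{\langle p+q,e\rangle}\,e.$$

The fraction has modulus at most $2$. Hence $\langle p+q,h\rangle=0$ and $\langle p-q,h\rangle>\delta/2$, so that $\langle p,h\rangle=-\langle q,h\rangle>\delta/4$. The vector $k:=8th/\delta$ satisfies (4.1).

Now let $\varphi(x):=\min(\max(1+2x,1),3)$ and define

$$F(x):=\{y\in Y_0:\ \|y\|\le Lg(y),\ \ \varphi(x)\le g(y)\le4\}.$$

The values are closed and bounded. By (4.1) at $y=0$ and homogeneity, $F(x)$ contains a point with $g(y)=\varphi(x)$. If $y\in F(x)$, the point $\max(1,\varphi(x')/g(y))\,y$ belongs to $F(x')$ and lies within $2L|x-x'|$ of $y$. Thus $F$ is Lipschitzian.

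Let $(x^*,-y^*)$ be a Fréchet normal to the graph at $(x,y)$. If $g(y)>\varphi(x)$, then $y\in F(x')$ for all $x'$ near $x$, and so $x^*=0$.

If $g(y)=\varphi(x)$, take $0<t\le1/L$ and $k$ as in (4.1). Then

$$\|y\pm k\|\le L(g(y)+t)\le Lg(y\pm k),\qquad\varphi(x+t/2)\le g(y\pm k)\le4.$$

So both points $(x+t/2,\,y\pm k)$ lie in the graph, at distance $O(t)$ from $(x,y)$. Adding the two normal inequalities gives $tx^*\le o(t)$.

In both cases $x^*\le0\le h_C(y^*)$, which is (1.1). Yet $g\ge3-1=2$ on $\operatorname{cl}(F(1)-C)$, while $F(0)$ contains a point where $g=1$. So (1.2) fails. □

## 5. Related results and open problems

**A.** Local boundedness cannot be dropped from Theorem 4.1. The multimapping given by $F(x)=\{-1/x\}$ for $x\ne0$ and $F(0)=\emptyset$ has a closed graph and satisfies (1.3) on $\mathbb R$, but it is not isotone.

**B.** If the values are weakly compact, the restrictions on $Y$ and $C$ disappear, and so does the closure in (1.2). The following statement includes continuous single-valued mappings.

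**Proposition 5.1.** *Let $X$ be Asplund, let $Y$ be any Banach space, and let $C\subset Y$ be nonempty, closed and convex. On an open neighborhood of $[a,b]$, let $F$ have weakly compact values and be upper semicontinuous from the norm topology to the weak topology. Suppose its Fréchet coderivative satisfies (1.1). Then for every $y_0\in F(a)$ there is $y:[0,1]\to Y$ with*

$$y(0)=y_0,\qquad y(t)\in F(a+tu),\qquad y(t)-y(s)\in(t-s)C\quad(s<t).$$

*Proof.* Suppose $F(b)$ misses $y_0+C$. By weak compactness, there are $p_1,\dots,p_m\in b(C)$ such that $\pi F(b)$ misses $\pi y_0+C'$, where

$$\pi:=(p_1,\dots,p_m),\qquad C':=\{\xi\in\mathbb R^m:\xi_i\le h_C(p_i)\text{ for all }i\}\supset\pi C.$$

The multimapping $\pi F$ is u.s.c. with compact values. For $y\in F(x)$, the definition of Fréchet normals gives

$$D^*(\pi F)(x,\pi y)(\xi^*)\subset D^*F(x,y)(\xi^*\circ\pi).$$

So $\pi F$ satisfies (1.1) for $C'$. Since $\pi F(b)-C'$ is closed, Theorem 4.1 yields a contradiction. Hence $F(b)$ meets $y_0+C$.

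Applying this to subsegments, with $(t-s)C$ in place of $C$, we can meet the requirements on any finite subset of $[0,1]$. They define closed subsets of the product of the weakly compact sets $F(a+tu)$, and Tychonoff's theorem completes the proof. □

**C.** Condition (1.1) is not necessary in general. The graph of the increasing mapping $t\mapsto\mathbf 1_{[0,t]}\in L_2(0,1)$ has the whole dual space as its Fréchet normal cone at every point. So does the graph of its negative. A converse is available for Lipschitzian multimappings with convex values, where it links coderivatives with the support functions used in [23].

**Proposition 5.2.** *Let $X,Y$ be Asplund, let $U\subset X$ be open and convex, and let $u\in X$. Let $C\subset Y$ be nonempty, closed and convex, with $\operatorname{int}b(C)\ne\emptyset$. Let $F:U\rightrightarrows Y$ be locally Lipschitzian, with nonempty closed bounded convex values. The following are equivalent:*

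(i) *the Fréchet coderivative satisfies (1.1) for all $y^*\in\operatorname{int}b(C)$;*

(ii) *$F(x)\subset\operatorname{cl}(F(x+tu)-tC)$ whenever $t>0$ and $x,x+tu\in U$;*

(iii) *$h_{F(x)}(-y^*)\le h_{F(x+tu)}(-y^*)+t\,h_C(y^*)$ for all such $x,t$ and all $y^*\in Y^*$.*

*Proof.* Conditions (ii) and (iii) are equivalent by separation. For $q\in\operatorname{int}b(C)$ we have $q+b(C)\subset\operatorname{int}b(C)$, and $C$ is chain compact by (2.1). So (i) implies (ii) by Theorem 4.1.

Assume (ii), and let $x^*\in D^*F(x,y)(y^*)$ with $y^*\in\operatorname{int}b(C)$. By convexity, $y$ minimizes $y^*$ on $F(x)$. For small $t>0$, choose $c_t\in C$ and $y_t\in F(x+tu)$ with $\|y_t-y-tc_t\|\le t^2$. The Lipschitz property shows that $\langle y^*,c_t\rangle$ is bounded below. By (2.1), $(c_t)$ is then bounded. The normal inequality at $(x+tu,y_t)$ gives

$$\langle x^*,u\rangle\le\langle y^*,c_t\rangle+o(1)\le h_C(y^*)+o(1),$$

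which proves (i). □

**D.** The second construction in Theorem 4.2 has nonconvex values. We do not know whether the Fréchet form of (1.3) implies isotonicity for Lipschitzian multimappings from $\mathbb R$ into $L_1[0,1]$ with closed bounded convex values. A positive answer would be a parametric form of the Bishop–Phelps theorem.
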